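\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}{Example}
\numberwithin{equation}{section}

\begin{document}

\title{Optimal acceleration of estimators in diagonalizable\\
bilinear stochastic parabolic equations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Every Fourier mode of a diagonalizable parabolic equation with multiplicative
noise provides a maximum likelihood estimator of the drift parameter. The best
way to combine $N$ such estimators is found when the noise operators have
symbols analytic in a sector, for any number of Wiener processes, finite or
infinite. The minimax risk is computed exactly for every $N$. Up to a constant,
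the $N$ modes are worth one mode whose frequency is the $\ell^p$ norm of their
frequencies, where $\pi/p$ is the opening of the sector; the limiting constant
is determined by the norm of a fractional integration operator. The optimal
rate is also found when the noise operators are unknown, and the exact
asymptotic risk when the modes are measured with errors.
\end{abstract}

\noindent{\small AMS 2020 classification: Primary 62F12, 62C20;
Secondary 60H15, 30E05, 65B05.}

\section{Introduction}

Suppose that several unbiased Gaussian estimators of one parameter are
available. If they are independent, the way to combine them is classical: the
best average has positive weights, and its precision is the sum of the
individual precisions. The situation is different when all the errors come from
the same source of randomness. The joint model is then often singular. Positive
weights may gain nothing, while weights of both signs may cancel the error
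altogether, so that estimation becomes a problem of extrapolation.

This is what happens for the It\^o equation
\begin{equation}\label{eq:main}
du(t)+(\mathcal A_0+\theta\mathcal A_1)u(t)\,dt
=\sum_{j\ge1}\mathcal M_ju(t)\,dW_j(t),\qquad 0<t\le T,
\end{equation}
when the operators have a common orthonormal basis of eigenfunctions. Here
$W_j$ are independent standard Wiener processes and $\theta$ is unknown. Each
Fourier coefficient $u_k$ of the solution is a geometric Brownian motion and
yields a maximum likelihood estimator (MLE) $\widehat\theta_k$. Cialenco and
Lototsky \cite{CL}, who introduced this estimation problem, asked whether the
sequence $\widehat\theta_k$ can be transformed into one that converges faster.
They gave two kinds of answers:
\begin{itemize}
\item Averaging with non-negative weights and Aitken's $\triangle^2$ method
help in some examples with one Wiener process, by an amount that depends on the
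example.
\item Finitely many Wiener processes with known, non-degenerate coefficients
can be eliminated algebraically, which gives a closed-form exact estimator.
With infinitely many Wiener processes this may be impossible.
\end{itemize}
These constructions were carried over to fractional noise in \cite{C10}, and
Bayesian estimators for a diagonalizable bilinear equation were studied in
\cite{CCG}; see also the survey \cite{C18}. Results on multiplicative
space-time white noise, such as \cite{JR,PT}, concern equations that are not
diagonalizable.

This paper asks {\em how much acceleration is possible}. To our knowledge, the
question has not been considered, and neither an optimal procedure nor a lower
bound was known for a class of equations \eqref{eq:main} in which the modes
share their noise. We answer it for noise operators with symbols analytic in a
sector. This class is described in Section \ref{sec:eq}. In Section
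\ref{sec:minimax} we find the minimax risk and a minimax estimator for every
number of modes. Section \ref{sec:mod} shows how much of the gain remains when
the noise operators are unknown or the measurements are inexact.

Several ideas used below come from other fields. Extrapolation to the limit is
a classical subject \cite{Sidi}; it was related to optimal estimation in
\cite{Stetter}, and convergence guarantees for extrapolation by Gaussian
processes are proved in \cite{Oates}. The principle that a linear method is
optimal and is matched by a hardest one-dimensional subproblem belongs to
optimal recovery \cite{Donoho,MR}. The expression of an interpolation problem
as an operator norm, and its connection with the Volterra operator, are due to
Sarason \cite{Sarason65,Sarason67}; such norms were computed for delay systems
in \cite{FTZ}. The potential-theoretic approach to extrapolation from inexact
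data is also well established; see, for example, \cite{BDM,Trefethen}.

As an illustration, let $\theta>0$ and consider the equation
\begin{equation}\label{eq:heat}
du-\theta u_{xx}\,dt=\sum_{j\ge1}F_j(-\partial_x^2)u\,dW_j(t),
\qquad x\in(0,\pi),
\end{equation}
with zero boundary conditions. The functions $F_j$ are holomorphic for
$\operatorname{Re}\zeta>0$, real for $\zeta>0$, and satisfy
$\sum_j|F_j(\zeta)|^2\le1$. We observe the first $N$ sine coefficients
$u_1,\dots,u_N$, none of which vanishes at $t=0$. By the error of an estimator
we mean its root mean square error in the worst case over $\theta$ and $(F_j)$.

\begin{theorem}\label{th:intro}
For equation \eqref{eq:heat} with fixed $T$, the following holds.
\begin{enumerate}
\item[(E1)] The error of the MLE $\widehat\theta_N$ is $N^{-2}T^{-1/2}$, and no
average of $\widehat\theta_1,\dots,\widehat\theta_N$ with non-negative weights
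has a smaller error.
\item[(E2)] The smallest error of any estimator is exactly $\delta_NT^{-1/2}$,
where
$$
\sum_{k=1}^N\arctan(\delta_Nk^2)=\frac\pi4,\qquad\text{so that}\qquad
\delta_N\sim\frac{3\pi}{4N^3}.
$$
\item[(E3)] The order $N^{-3}$ is attained without knowledge of the $F_j$, from
observations at the two times $0$ and $T$.
\item[(E4)] Suppose that the data are the numbers $\ln(u_k(T)/u_k(0))$,
measured with independent centered Gaussian errors of variance
$\varepsilon^2$, and put $L=\ln(\sqrt{NT}/\varepsilon)$. If $L\to\infty$ and
$L/N\to0$, then the smallest error is asymptotic to
$\pi^2/(4LN^2\sqrt T)$.
\end{enumerate}
\end{theorem}

\section{Stochastic Parabolic Equations with Sectorial Noise}\label{sec:eq}

Let $\{h_k,\ k\ge1\}$ be an orthonormal basis of a Hilbert space, and let
$\Lambda h_k=\lambda_kh_k$ with $\inf_k\lambda_k>0$. We consider
\eqref{eq:main} with a deterministic initial condition and
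$$
\mathcal A_0h_k=\rho_kh_k,\qquad \mathcal A_1=\Lambda^m,\qquad
\mathcal M_jh_k=\mu_{jk}h_k,
$$
where $m\ge0$ and all eigenvalues are real. As in \cite{CL}, we write
$\nu_k=\lambda_k^m$ and $M_k=\sum_j\mu_{jk}^2$.

Denote by $\mathcal O$ the set of functions holomorphic in the half-plane
$\operatorname{Re}\zeta>0$ and real on $(0,\infty)$, and by $\|F\|_\infty$ the
supremum of $|F|$ over this half-plane.

\begin{definition}
Let $p>0$, $K>0$, and $\alpha<m$. The noise in \eqref{eq:main} is called
{\tt sectorial of class} $\mathcal S=\mathcal S(p,\alpha,K)$ if
$$
\mathcal M_j=\Lambda^\alpha F_j(\Lambda^p),\qquad F_j\in\mathcal O,\qquad
\sum_{j\ge1}|F_j(\zeta)|^2\le K^2\ \text{ for }\operatorname{Re}\zeta>0.
$$
\end{definition}

Thus the noise has order $\alpha$, and its symbols extend analytically to the
sector $|\arg\lambda|<\pi/(2p)$.

\begin{example}\label{ex:1}
Let $\Lambda=\sqrt{-\boldsymbol\Delta}$, where $\boldsymbol\Delta$ is the
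Dirichlet Laplacian in a smooth bounded domain of $\mathbb R^d$.

(a) Let $\mathcal M_j=\int_{[0,\infty)}e^{t\boldsymbol\Delta}\,\kappa_j(dt)$,
where $\kappa_j$ are signed measures whose total variations satisfy
$\sum_j\|\kappa_j\|^2\le K^2$. The noise is of class $\mathcal S(2,0,K)$. This
covers multiples of the identity, of resolvents, and of the operators
$(I-\boldsymbol\Delta)^{-s}$, $s>0$.

(b) The noise $\mathcal M_j=(I-\boldsymbol\Delta)^{-j/2}$, $j\ge1$, from
\cite[Section 3.1]{CL} is of class $\mathcal S(p,-1,K)$ for every $p>2$, with
$K^2=1/\cos(\pi/p)$. Indeed, with $z=\zeta^{2/p}$,
$$
\sum_j|F_j(\zeta)|^2=\frac{|z|}{|1+z|-1}\le\frac{|z|}{\operatorname{Re}z}.
$$
\end{example}

Conditions for parabolicity and solvability of \eqref{eq:main} are given in
\cite[Section 2]{CL}. For sectorial noise they hold, for instance, at each
$\theta>0$ if $\mathcal A_0=0$, $m>0$, and $2\alpha<m$. We need only the formula
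for a Fourier coefficient with $u_k(0)\ne0$:
\begin{equation}\label{eq:mode}
\ln\frac{u_k(t)}{u_k(0)}
=-\Big(\rho_k+\theta\nu_k+\frac{M_k}2\Big)t+\sum_{j\ge1}\mu_{jk}W_j(t).
\end{equation}
Modes with the same $\lambda_k$ carry the same information. After relabeling,
we therefore assume that
\begin{itemize}
\item the observed modes are $u_1,\dots,u_N$, with $u_k(0)\ne0$ and
$\lambda_1<\dots<\lambda_N$;
\item the parameter set $\Theta$ is an unbounded interval, such as
$(0,\infty)$.
\end{itemize}
We use the notation
$$
\zeta_k=\lambda_k^p,\qquad S=\sum_{k=1}^N\zeta_k,\qquad
\bar\lambda_N=S^{1/p},\qquad b=\frac{m-\alpha}p>0.
$$
The MLE of \cite{CL} based on $u_k$ is
\begin{equation}\label{eq:mle}
\widehat\theta_k=\frac1{\nu_kT}\ln\frac{u_k(0)}{u_k(T)}
-\frac{2\rho_k+M_k}{2\nu_k}
=\theta-\frac{\zeta_k^{-b}}T\sum_{j\ge1}F_j(\zeta_k)W_j(T).
\end{equation}
Its largest variance over $\mathcal S$ is $K^2T^{-1}\lambda_k^{-2(m-\alpha)}$.
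We compare it with the {\tt minimax risk}
\begin{equation}\label{eq:risk}
R_N=\sup_{\mathcal S}\ \inf_{\bar\theta}\ \sup_{\theta\in\Theta}
\mathbb E(\bar\theta-\theta)^2 .
\end{equation}
Here $\bar\theta$ is any measurable function of the paths $u_1,\dots,u_N$ on
$[0,T]$, and it may depend on the noise operators.

Lower bounds will rest on a standard fact \cite[Chapter 5]{LC}: if a Gaussian
vector has mean $x_0+\theta w$ and known non-singular covariance $\Gamma$, then
the minimax quadratic risk over an unbounded interval is
$1/(w,\Gamma^{-1}w)$. It has the following consequence.

\begin{lemma}\label{lem:low}
Suppose that $\mu_{ik}=\delta\nu_k$ for some $i$, some $\delta>0$, and all
$k\le N$. Then $\sup_\theta\mathbb E(\bar\theta-\theta)^2\ge\delta^2/T$ for
every estimator $\bar\theta$.
\end{lemma}

\begin{proof}
By \eqref{eq:mode}, the observed paths are functions of the process
$\theta t-\delta W_i(t)$ and of the processes $W_j$, $j\ne i$. In this larger
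experiment, the variable $\theta-\delta W_i(T)/T$ is sufficient. It is Gaussian
with mean $\theta$ and variance $\delta^2/T$.
\end{proof}

\begin{remark}\label{rem:why}
(a) A bound on the size of the noise alone allows no acceleration. The choice
$\mu_{1k}=K\lambda_N^{\alpha-m}\nu_k$ satisfies
$M_k\le K^2\lambda_k^{2\alpha}$ for $k\le N$, so by Lemma \ref{lem:low} the
estimator $\widehat\theta_N$ is minimax under this bound.

(b) Non-negative weights allow no acceleration over $\mathcal S$. With one
Wiener process and $F_1\equiv K$, every convex combination of the estimators
\eqref{eq:mle} has variance at least $K^2T^{-1}\lambda_N^{-2(m-\alpha)}$.
\end{remark}

\section{Minimax Estimators}\label{sec:minimax}

\subsection{Optimal Weighted Averaging}

To distinct positive numbers $\zeta_1,\dots,\zeta_N$, called nodes, we
associate the lower triangular matrix $Z$ with entries
\begin{equation}\label{eq:Z}
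Z_{kk}=\zeta_k,\qquad Z_{kl}=2\sqrt{\zeta_k\zeta_l}\quad(k>l).
\end{equation}
With $v=(\sqrt{\zeta_1},\dots,\sqrt{\zeta_N})^\top$ we have
$Z+Z^\top=2vv^\top$; this is the triangular model of Liv\v sic for an operator
whose real part has rank one. The eigenvalues of $Z$ are distinct, so
$Z=\sum_k\zeta_kP_k$, where $P_k$ are the spectral projections. We put
$f(Z)=\sum_kf(\zeta_k)P_k$ and write $\|\cdot\|$ for the operator norm.

Recall Pick's theorem \cite[Section I.2]{Garnett}: a function holomorphic in
the right half-plane with $\|F\|_\infty\le r$ and $F(\zeta_k)=c_k\in\mathbb R$
exists if and only if the matrix $\big((r^2-c_kc_l)/(\zeta_k+\zeta_l)\big)$ is
non-negative definite. The next lemma is Sarason's form of this theorem
\cite{Sarason67}.

\begin{lemma}\label{lem:pick}
For all real $c_1,\dots,c_N$,
$$
\Big\|\sum_kc_kP_k\Big\|
=\min\big\{\|F\|_\infty:\ F\in\mathcal O,\ F(\zeta_k)=c_k\text{ for }k\le N\big\}.
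$$
\end{lemma}

\begin{proof}
Let $e_k$ be real eigenvectors, $Ze_k=\zeta_ke_k$. From $Z+Z^\top=2vv^\top$,
$$
(\zeta_k+\zeta_l)(e_k,e_l)=2(v,e_k)(v,e_l).
$$
Taking $k=l$ shows that $(v,e_k)\ne0$, so we can normalize the eigenvectors to
have $(e_k,e_l)=1/(\zeta_k+\zeta_l)$. The inequality $\|\sum c_kP_k\|\le r$
means that $|\sum x_kc_ke_k|^2\le r^2|\sum x_ke_k|^2$ for all real $x_k$, and
this is Pick's condition. Replacing $F(\zeta)$ by
$(F(\zeta)+\overline{F(\bar\zeta)})/2$ makes $F$ real on $(0,\infty)$.
\end{proof}

For $s>0$, choose real unit vectors $x,y$ with $(y,Z^sx)=\|Z^s\|$, and define
\begin{equation}\label{eq:weights}
\beta_k(s)=\frac{\zeta_k^s\,(y,P_kx)}{\|Z^s\|},\qquad k=1,\dots,N.
\end{equation}
These weights depend only on $s$ and the nodes, and $\sum_k\beta_k(s)=1$.

\begin{lemma}\label{lem:up}
Let $0<r\le s$, and let $G_j\in\mathcal O$ satisfy $\sum_j|G_j|^2\le1$. Then
$$
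\sum_j\Big(\sum_{k=1}^N\beta_k(s)\,\zeta_k^{-r}G_j(\zeta_k)\Big)^2
\le\frac{\|Z^{s-r}\|^2}{\|Z^s\|^2}.
$$
\end{lemma}

\begin{proof}
Let $(a_j)$ be a finitely supported real sequence with $\sum a_j^2=1$, and put
$G=\sum a_jG_j$. Then $\|G\|_\infty\le1$, so $\|G(Z)\|\le1$ by Lemma
\ref{lem:pick}. Hence
$$
\sum_k\beta_k(s)\,\zeta_k^{-r}G(\zeta_k)
=\frac{(y,Z^{s-r}G(Z)x)}{\|Z^s\|}\le\frac{\|Z^{s-r}\|}{\|Z^s\|}.
$$
It remains to take the supremum over $(a_j)$.
\end{proof}

\begin{theorem}[Exact minimax risk]\label{th:main}
For every $N\ge1$ and $T>0$,
$$
R_N=\frac{K^2}{T\,\|Z^b\|^2}.
$$
Moreover,
\begin{enumerate}
\item the estimator
$\widehat\theta_{(N)}=\sum_{k=1}^N\beta_k(b)\,\widehat\theta_k$ is Gaussian and
unbiased, with variance at most $R_N$ for every noise in $\mathcal S$;
\item the supremum over $\mathcal S$ in \eqref{eq:risk} is attained by an
equation with one Wiener process.
\end{enumerate}
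\end{theorem}

\begin{proof}
By \eqref{eq:mle}, $\widehat\theta_{(N)}-\theta$ is a centered Gaussian
variable with variance
$$
\frac1T\sum_j\Big(\sum_k\beta_k(b)\,\zeta_k^{-b}F_j(\zeta_k)\Big)^2 .
$$
By Lemma \ref{lem:up} with $r=s=b$, this is at most $K^2/(T\|Z^b\|^2)$.

Conversely, let $\delta=K/\|Z^b\|$. Lemma \ref{lem:pick} provides
$F_1\in\mathcal O$ with $\|F_1\|_\infty=K$ and $F_1(\zeta_k)=\delta\zeta_k^b$
for $k\le N$. Take $F_j=0$ for $j\ge2$. Then $\mu_{1k}=\delta\nu_k$ for
$k\le N$, and Lemma \ref{lem:low} gives $R_N\ge\delta^2/T$.
\end{proof}

The lower bound holds for all estimators. In particular, no nonlinear sequence
transformation, Aitken's included, has a smaller worst-case risk than
$\widehat\theta_{(N)}$.

\subsection{The Rate of Convergence}

The largest eigenvalue of $Z^b$ is $\zeta_N^b$, which corresponds to the MLE.
All the gain therefore comes from the fact that $Z$ is far from normal. To
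measure it, consider the Riemann--Liouville operators on $L_2(0,1)$,
$$
(V^sf)(t)=\frac1{\Gamma(s)}\int_0^t(t-\tau)^{s-1}f(\tau)\,d\tau,\qquad s>0.
$$
For $s=1$ this is the Volterra operator $V$, whose norm is $2/\pi$.

\begin{theorem}\label{th:norm}
Let $s>0$ and $h=\max_k\zeta_k/S$.
\begin{enumerate}
\item As $h\to0$, we have $\|Z^s\|/(2S)^s\to\|V^s\|$, uniformly over all sets
of nodes.
\item There are positive numbers $c_s,C_s$, depending only on $s$, such that
$c_sS^s\le\|Z^s\|\le C_sS^s$ for all sets of nodes.
\item The number $\delta=1/\|Z\|$ is the positive root of
$\sum_k\arctan(\delta\zeta_k)=\pi/4$.
\end{enumerate}
\end{theorem}

\begin{proof}
(1) Divide $(0,1)$ into consecutive intervals of lengths $\zeta_k/S$. Let
$\chi_k$ be their indicators, normalized in $L_2$, and let $\Pi$ be the
orthogonal projection onto the span of the $\chi_k$. Direct integration gives
$(V\chi_l,\chi_k)=Z_{kl}/(2S)$. Thus $\Pi V\Pi$ is the direct sum of $Z/(2S)$
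and a zero operator. By the Poincar\'e inequality on each interval, both
$(I-\Pi)V$ and $(I-\Pi)V^*$ have norm at most $h/\pi$, so
\begin{equation}\label{eq:galerkin}
\|V-\Pi V\Pi\|\le2h/\pi .
\end{equation}

Call a bounded operator $A$ accretive if $(Af,f)\ge0$ for all real $f$. Since
$(Vf,f)=\frac12(\int f)^2$, both $V$ and $\Pi V\Pi$ are accretive contractions.
For accretive $A$ and $0<r<1$, Balakrishnan's formula defines
$$
A^r=\frac{\sin\pi r}\pi\int_0^\infty t^{r-1}A(t+A)^{-1}\,dt .
$$
For $A=Z$ this agrees with the spectral definition. For $A=V$ it gives the
Riemann--Liouville operator, because $V(t+V)^{-1}$ is the convolution with
$\tau\mapsto t^{-1}e^{-\tau/t}$. Since $\|(t+A)^{-1}\|\le1/t$, any two accretive
operators satisfy
$$
\|A(t+A)^{-1}-B(t+B)^{-1}\|=t\,\|(t+B)^{-1}-(t+A)^{-1}\|
\le\min\Big(2,\frac{\|A-B\|}t\Big).
$$
Integration gives $\|A^r-B^r\|\le C(r)\|A-B\|^r$. Consequently, the map
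$A\mapsto A^s=A^{\lfloor s\rfloor}A^{s-\lfloor s\rfloor}$ is bounded and
uniformly continuous on accretive contractions. The first statement now follows
from \eqref{eq:galerkin}.

(2) The upper bound follows from the boundedness just proved. By (1), the lower
bound holds when $h\le h_0$, for some $h_0=h_0(s)>0$. If $h>h_0$, then
$\|Z^s\|\ge\max_k\zeta_k^s\ge(h_0S)^s$.

(3) The number $1/\delta$ is a singular value of $Z$ if and only if the system
$y=\delta Zx$, $x=\delta Z^\top y$ has a non-zero solution. Put
$$
w_k=\sum_{l>k}v_ly_l+\mathrm i\sum_{l\le k}v_lx_l,\qquad k=0,\dots,N.
$$
This is a linear bijection between pairs $(x,y)$ and complex sequences with
$w_0$ real and $w_N$ purely imaginary. By \eqref{eq:Z}, the system becomes
$w_k-w_{k-1}=\mathrm i\delta\zeta_k(w_k+w_{k-1})$, that is,
$$
w_k=w_{k-1}\exp\big(2\mathrm i\arctan(\delta\zeta_k)\big).
$$
A non-zero solution exists if and only if
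$2\sum_k\arctan(\delta\zeta_k)\in\pi/2+\pi\mathbb Z$. The largest singular
value corresponds to the smallest such $\delta>0$.
\end{proof}

We write $A\asymp B$ if $A/B$ lies between two positive constants.

\begin{corollary}\label{cor:rate}
With constants depending only on $b$,
$$
R_N\asymp\frac{K^2}T\,\bar\lambda_N^{-2(m-\alpha)},\qquad
\bar\lambda_N=(\lambda_1^p+\dots+\lambda_N^p)^{1/p}.
$$
If $\lambda_N/\bar\lambda_N\to0$, then
\begin{equation}\label{eq:sharp}
R_N\sim\frac{K^2}{T\,\|V^b\|^2}\,(2S)^{-2b}.
\end{equation}
\end{corollary}

In other words, optimal acceleration replaces the largest observed frequency by
the $\ell^p$ norm of all of them.

\begin{example}
In the setting of Example \ref{ex:1}, suppose that the eigenvalues are simple
and the first $N$ modes are observed. By Weyl's law,
$\lambda_k\sim ck^{1/d}$ and $S\sim\lambda_N^pNd/(d+p)$. The ratio of the
worst-case standard deviation of the MLE to that of $\widehat\theta_{(N)}$ is
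therefore asymptotic to $\|V^b\|\,\big(2Nd/(d+p)\big)^b$.
\end{example}

The least favorable noise in Theorem \ref{th:main} changes with $N$. With
infinitely many Wiener processes, a single equation is least favorable, up to a
constant, for all $N$ at once.

\begin{theorem}\label{th:fixed}
For every infinite sequence $\lambda_1<\lambda_2<\dots$ there is a noise in
$\mathcal S$ such that, for every $N$ and every estimator $\bar\theta$ based on
$u_1,\dots,u_N$,
$$
\sup_{\theta\in\Theta}\mathbb E(\bar\theta-\theta)^2\ge c\,R_N,
$$
where $c>0$ depends only on $b$. In particular, no fixed finite set of modes of
this equation yields an exact estimator.
\end{theorem}

\begin{proof}
Write $S_N=\zeta_1+\dots+\zeta_N$. For each integer $i$ with $2^i\ge\zeta_1$,
let
$$
B_i(\zeta)=\prod_{k:\ S_k\le2^i}\frac{\zeta-\zeta_k}{\zeta+\zeta_k}.
$$
In the right half-plane, each factor has modulus at most one and differs from
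one by at most $2\zeta_k/|\zeta|$. Hence
$|1-B_i(\zeta)|\le2\min(1,2^i/|\zeta|)$. Put $q=\lfloor b\rfloor+1$, label the
Wiener processes by $i$, and define
$$
F_i(\zeta)=c_0K\,(2^{-i}\zeta)^b\,(1-B_i(\zeta))^q .
$$
Then $|F_i(\zeta)|\le c_0K2^q\min(|2^{-i}\zeta|^b,|2^{-i}\zeta|^{b-q})$.
Summing two geometric series, we get $\sum_i|F_i|^2\le K^2$ for a suitable
$c_0=c_0(b)>0$.

Given $N$, choose $i$ with $2^{i-1}<S_N\le2^i$. For $k\le N$ we have
$B_i(\zeta_k)=0$, so $\mu_{ik}=\delta\nu_k$ with
$\delta=c_0K2^{-ib}\ge c_0K(2S_N)^{-b}$. Lemma \ref{lem:low} and Corollary
\ref{cor:rate} complete the proof.
\end{proof}

\section{Modifications of the Minimax Estimator}\label{sec:mod}

\subsection{Unknown Noise Operators}

The weights \eqref{eq:weights} do not involve the functions $F_j$, but the MLE
\eqref{eq:mle} involves the It\^o correction $M_k$. A continuous record reveals
$M_k$ through the quadratic variation. Suppose instead that the modes are
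observed only at the times $iT/n$, $i=0,\dots,n$, and that nothing is known
about the noise except its class. The relevant risk is
$$
R_{N,n}=\inf_{\bar\theta}\ \sup_{\mathcal S}\ \sup_{\theta\in\Theta}
\mathbb E(\bar\theta-\theta)^2,
$$
where $\bar\theta$ is a function of these observations.

For $n\ge2$, let $\widehat M_k$ be $n/T$ times the unbiased sample variance of
the $n$ increments of $\ln|u_k|$. For $n=1$, let $\widehat M_k=0$. Denote by
$\check\theta_k$ the estimator \eqref{eq:mle} with $\widehat M_k$ in place of
$M_k$.

\begin{theorem}\label{th:blind}
Assume that $2\alpha<m$, and put $a=(m-2\alpha)/p$ and $s=\max(a,b)$. Then, for
all $N,n\ge1$,
\begin{equation}\label{eq:blind}
R_{N,n}\asymp\frac{K^2}T\,\bar\lambda_N^{-2(m-\alpha)}
+\frac{K^4}n\,\bar\lambda_N^{-2(m-2\alpha)},
\end{equation}
with constants depending only on $a$ and $b$. This order is attained by
$\check\theta_{(N)}=\sum_k\beta_k(s)\check\theta_k$. If $\alpha\ge0$ and
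$n/(K^2T\bar\lambda_N^{2\alpha})\to\infty$, then $R_{N,n}/R_N\to1$.
\end{theorem}

\begin{proof}
{\em Upper bound.} With $\beta_k=\beta_k(s)$,
$$
\check\theta_{(N)}-\theta=\sum_k\beta_k(\widehat\theta_k-\theta)+D,\qquad
D=\sum_k\beta_k\frac{M_k-\widehat M_k}{2\nu_k}.
$$
By Lemma \ref{lem:up} and Theorem \ref{th:norm}(2), the first sum has second
moment at most $CK^2S^{-2b}/T$.

If $n=1$, then $D=\frac12\sum_k\beta_k\zeta_k^{-a}G(\zeta_k)$, where
$G=\sum_jF_j^2$ belongs to $\mathcal O$ and is bounded by $K^2$. The same two
results give $|D|\le CK^2S^{-a}$.

If $n\ge2$, the increments form a Gaussian sample of size $n$. Therefore
$\mathbb E\widehat M_k=M_k$ and
$\operatorname{Cov}(\widehat M_k,\widehat M_l)
=2(\sum_j\mu_{jk}\mu_{jl})^2/(n-1)$, so that
$$
\mathbb ED^2=\frac1{2(n-1)}\sum_{i,j}
\Big(\sum_k\beta_k\zeta_k^{-a}F_i(\zeta_k)F_j(\zeta_k)\Big)^2 .
$$
Since $\sum_{i,j}|F_iF_j|^2\le K^4$, Lemma \ref{lem:up} applies to the products
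$F_iF_j$ and gives $\mathbb ED^2\le CK^4S^{-2a}/n$.

{\em Lower bound.} Clearly $R_{N,n}\ge R_N$, which accounts for the first term
in \eqref{eq:blind}. For the second, let $\sigma_0=K/\|Z^{a/2}\|$. By Lemma
\ref{lem:pick}, for every $\sigma\in(0,\sigma_0]$ the class $\mathcal S$
contains a noise with one Wiener process and $\mu_{1k}=\sigma\sqrt{\nu_k}$ for
$k\le N$. For this noise,
$$
\ln\frac{u_k(t)}{u_k(0)}
=-\rho_kt-\Big(\theta+\frac{\sigma^2}2\Big)\nu_kt+\sqrt{\nu_k}\,\sigma W_1(t).
$$
Compare $(\theta_0,\sigma_0)$ with $(\theta_1,\sigma_1)$, where
$\theta_0,\theta_1\in\Theta$ and
$$
\sigma_1^2=\sigma_0^2(1-\tau),\qquad \theta_1=\theta_0+\frac{\sigma_0^2\tau}2,
\qquad\tau=\frac1{2\sqrt n}.
$$
The value of $\theta+\sigma^2/2$ is the same in both cases, so the data are the
same function of the $n$ increments of $\sigma W_1$. The Kullback--Leibler
divergence of the second law from the first is thus at most
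$\frac n2(-\tau-\ln(1-\tau))\le n\tau^2/2=1/8$. By Pinsker's inequality, the
minimum of the two densities has integral at least $3/4$. Since
$(\bar\theta-\theta_0)^2+(\bar\theta-\theta_1)^2\ge(\theta_1-\theta_0)^2/2$,
$$
R_{N,n}\ge\frac3{16}(\theta_1-\theta_0)^2=\frac{3\sigma_0^4}{256\,n}
\ge\frac{cK^4S^{-2a}}n .
$$

Finally, if $\alpha\ge0$, then $s=b$, and the upper bound above gives
$\sqrt{R_{N,n}}\le\sqrt{R_N}+CK^2S^{-a}/\sqrt n$. The ratio of the second term
to the first is $O(K\bar\lambda_N^\alpha\sqrt{T/n})$.
\end{proof}

Thus, for fixed $K$ and $T$ and noise of order $\alpha\le0$, two observation
times already give the optimal rate. For $\alpha>0$, on the order of
$K^2T\bar\lambda_N^{2\alpha}$ observation times are necessary and sufficient to
make up for not knowing the operators.

\subsection{Measurement Errors}

The optimal weights rely on cancellation and can be very large, so it is
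important to know what remains of the gain when the data are inexact. In this
subsection $\lambda_k=k$, $\alpha\ge0$, the noise operators are known, and the
observations are
\begin{equation}\label{eq:noisy}
X_k=\ln\frac{u_k(T)}{u_k(0)}+\varepsilon\xi_k,\qquad k=1,\dots,N.
\end{equation}
The $\xi_k$ are independent standard Gaussian variables, independent of the
$W_j$. Let $R_N^\varepsilon$ be the risk \eqref{eq:risk} for estimators based
on \eqref{eq:noisy}. We fix $p,m,\alpha,K,T$, let $\varepsilon$ depend on $N$,
and put
$$
L=\ln\frac{KN^\alpha\sqrt{NT}}\varepsilon .
$$

\begin{theorem}\label{th:noisy}
If $L\to\infty$ and $L/N\to0$ as $N\to\infty$, then
$$
R_N^\varepsilon\sim\frac{K^2}{T\,\|V^b\|^2}\Big(\frac{2LN^p}\pi\Big)^{-2b}.
$$
\end{theorem}

This is \eqref{eq:sharp} with $S$ replaced by $LN^p/\pi$.

\begin{proof}
For $x,y>0$ let $g(x,y)=\ln|(x+y)/(x-y)|$. The function $g(x,\cdot)$ is
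positive, increases on $(0,x)$, and decreases on $(x,\infty)$. On $(0,1)$
consider the measure
$$
\omega(dy)=\frac2{\pi^2}\,\frac{dy}{y\sqrt{1-y^2}} .
$$
It satisfies
\begin{equation}\label{eq:pot}
\int y\,\omega(dy)=\frac1\pi,\qquad
\int g(x,y)\,\omega(dy)=1\quad\text{for }0<x\le1.
\end{equation}
Indeed, the second integral is continuous on $(0,1]$. Its derivative on $(0,1)$
is a multiple of
$\mathrm{p.v.}\int_{-1}^1(y-x)^{-1}(1-y^2)^{-1/2}dy=0$, and its limit as
$x\to0$ is $2\pi^{-2}\int_0^\infty g(1,t)\,dt/t=1$.

Fix $\gamma\in(0,1/2)$. Constants below may depend on $\gamma$.

{\em Upper bound.} We apply Theorem \ref{th:main} to sparse sets of modes,
distributed according to $\omega$, and average the results. Let
$\omega_\gamma$ be the restriction of $(1-\gamma)\omega$ to
$[\gamma,1-\gamma]$. Starting from the point $\gamma$, take as many consecutive
intervals $I_1,\dots,I_J\subset[\gamma,1-\gamma]$ with
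$\omega_\gamma(I_i)=1/L$ as possible. Then $J\asymp L$ and $|I_i|\asymp1/L$.
Since $L/N\to0$, for large $N$ the middle third of each $I_i$ contains at least
$Q\ge cN/L$ of the points $(k/N)^p$. We can therefore form $Q$ disjoint sets of
modes, each having one point $x_i=(k_i/N)^p$ in the middle third of each $I_i$.

Fix one such set, and form $Z$, $P_i$, and $\beta_i=\beta_i(b)$ from its nodes
$N^px_i$. We have $\sum_ix_i=L\int y\,\omega_\gamma(dy)+O(1)$. By Theorems
\ref{th:main} and \ref{th:norm}(1), the variance of
$\sum_i\beta_i\widehat\theta_{k_i}$ is at most
\begin{equation}\label{eq:subset}
(1+o(1))\,\frac{K^2}{T\,\|V^b\|^2}
\Big(2LN^p\int y\,\omega_\gamma(dy)\Big)^{-2b},
\end{equation}
uniformly over the $Q$ sets and over $\mathcal S$.

Next we bound the weights. If $l\ge i+2$, monotonicity gives
$g(x_i,x_l)\le L\int_{I_{l-1}}g(x_i,y)\,\omega_\gamma(dy)$. If $l\le i-2$, the
same holds with $I_{l+1}$ in place of $I_{l-1}$. If $|l-i|=1$, then
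$g(x_i,x_l)\le\ln(CL)$. By \eqref{eq:pot},
$$
\sum_{l\ne i}g(x_i,x_l)\le(1-\gamma)L+2\ln(CL).
$$
In Lemma \ref{lem:pick}, use the multiple of
$\prod_{l\ne i}(\zeta-N^px_l)/(\zeta+N^px_l)$ that equals one at $N^px_i$. This
gives $\|P_i\|\le\exp\sum_{l\ne i}g(x_i,x_l)$. Since no eigenvalue of $Z^b$
exceeds $\|Z^b\|$, formula \eqref{eq:weights} yields
$$
|\beta_i|\le\|P_i\|\le CL^2e^{(1-\gamma)L}.
$$

Now compute each of the $Q$ estimators from $X_k$ instead of
$\ln(u_k(T)/u_k(0))$, and take their arithmetic mean. The result is unbiased.
By the triangle inequality, the Wiener processes contribute at most
\eqref{eq:subset} to its variance. The sets are disjoint and
$\nu_{k_i}\asymp N^m$, so the measurement errors contribute at most
$$
C\,\frac JQ\,L^4e^{2(1-\gamma)L}\,\frac{\varepsilon^2}{N^{2m}T^2}
\le CL^6e^{-2\gamma L}\,\frac{K^2}T\,N^{-2pb}.
$$
This is negligible compared with \eqref{eq:subset}. Letting $N\to\infty$ and
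then $\gamma\to0$ proves the upper bound.

{\em Lower bound.} We use the least favorable noise for an auxiliary set of
nodes. Put $L'=(1+\gamma)L$, and define $1=y_0>y_1>\dots$ by
$\omega([y_i,y_{i-1}])=1/L'$. Since $\omega$ has infinite mass near zero, this
sequence is infinite and tends to zero. By \eqref{eq:pot},
$$
L'/\pi\le\sum_{i\ge0}y_i\le L'/\pi+1.
$$

Let $x\in(0,1]$ belong to the interval $I=[y_l,y_{l-1}]$. On every other
interval of the partition, $g(x,\cdot)$ is bounded by its value at the endpoint
nearest to $x$. Hence
$$
\sum_{i\ge0}g(x,y_i)\ge L'\Big(1-\int_Ig(x,y)\,\omega(dy)\Big)
\ge L'-C\sqrt{L'}.
$$
The last step uses the Cauchy--Schwarz inequality and the bound
$\sup_{0<x\le1}\int g(x,y)^2\,\omega(dy)<\infty$. This bound follows from the
substitution $y=xt$ on $(0,1/2)$ and from H\"older's inequality on $(1/2,1)$.
Consequently, for large $N$ there is a finite $J'$ such that
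$\sum_{i\le J'}y_i=L'/\pi+O(1)$ and the product
$$
B(\zeta)=\prod_{i=0}^{J'}\frac{\zeta-N^py_i}{\zeta+N^py_i}
$$
satisfies $|B(k^p)|\le e^{-(1+\gamma/2)L}$ for all $k\le N$.

Let $\widetilde Z$ be the matrix \eqref{eq:Z} for the nodes $N^py_i$,
$0\le i\le J'$, and let $\delta=K/\|\widetilde Z^b\|$. Then
$\delta\le KN^{-pb}$, and by Theorem \ref{th:norm}(1),
\begin{equation}\label{eq:delta}
\delta\sim\frac K{\|V^b\|}\Big(\frac{2L'N^p}\pi\Big)^{-b}.
\end{equation}
By Lemma \ref{lem:pick}, there is $F_1\in\mathcal O$ with $\|F_1\|_\infty=K$
that equals $\delta\zeta^b$ at these nodes. The function
$(F_1(\zeta)-\delta\zeta^b)(1+\zeta/N^p)^{-b}$ is bounded by $2K$ and vanishes
at the zeros of $B$, so its modulus is at most $2K|B(\zeta)|$. Take $F_j=0$ for
$j\ge2$. For $k\le N$ we obtain
$$
\mu_{1k}=\delta\nu_k+d_k,\qquad|d_k|\le2^{b+1}KN^\alpha e^{-(1+\gamma/2)L}.
$$
By the definition of $L$, the vector $d=(d_k)$ satisfies
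$T|d|^2/\varepsilon^2\le Ce^{-\gamma L}\to0$.

Write $\mu=(\mu_{1k})$ and $\nu=(\nu_k)$. The vector $(X_k)$ is Gaussian, with
mean $-\theta T\nu$ plus a known vector and with covariance $\Gamma=AA^\top$,
where $A$ is the block matrix $(\sqrt T\mu,\ \varepsilon I)$. We have $\nu=Az$
for $z=\delta^{-1}(T^{-1/2},-d/\varepsilon)$, and so
$(\nu,\Gamma^{-1}\nu)\le|z|^2$. The Gaussian formula recalled before Lemma
\ref{lem:low} gives
$$
R_N^\varepsilon\ge\frac1{T^2|z|^2}
=\frac{\delta^2}{T\,(1+T|d|^2/\varepsilon^2)} .
$$
It remains to use \eqref{eq:delta} and let $\gamma\to0$.
\end{proof}

\begin{remark}
All the estimators above use the numbers $p$ and $\alpha$. We do not address
adaptation to an unknown sector or order, and we have not determined the exact
constant in the second term of \eqref{eq:blind}.
\end{remark}

We conclude by returning to the equation from the Introduction.

\begin{example}
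For equation \eqref{eq:heat} we have $\lambda_k=k$, $m=p=2$, $\alpha=0$, and
$K=1$. Hence $a=b=1$, $\zeta_k=k^2$, and $S\sim N^3/3$. Statement (E1) of
Theorem \ref{th:intro} follows from \eqref{eq:mle} and Remark \ref{rem:why}(b).
Statement (E2) follows from Theorems \ref{th:main} and \ref{th:norm}.
Statement (E3) is Theorem \ref{th:blind} with $n=1$, and (E4) is Theorem
\ref{th:noisy} with $\|V\|=2/\pi$.
\end{example}

\end{document}
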